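\documentclass[10pt]{article}
\usepackage{times,parskip,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\rf}{{\rm ref}}
\newcommand{\rt}{{\rm retr}}
\newcommand{\alg}{{\rm alg}}
\newcommand{\one}{{\rm one}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle_d}
\DeclareMathOperator*{\argmin}{argmin}

\title{Linearized Ascent: The Exact Pareto Frontier of Unlearning\\
in High-Dimensional Gaussian-Logistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

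\begin{document}
\maketitle

\begin{abstract}
Gradient ascent (GA), Negative Preference Optimization (NPO) and their variants try to reproduce a retrained model from the trained weights, the forget set, and perhaps part of the retain set. They are compared through their trade-off between forget distance and retain distance. We ask for the best possible trade-off when the dimension is proportional to the sample size and a constant fraction of the data is deleted.

We answer this for well-conditioned regularized logistic regression, assuming that the unseen retain inputs are centered Gaussian with known covariance and that the teacher has a known strongly log-concave law. We find the asymptotic conditional law of the retrained model given everything the unlearner sees. It is sampled by \emph{Linearized Ascent}, a randomly perturbed convex program in which the forget gradient is frozen at the trained weights. Distilling from this law attains the asymptotic Pareto frontier of all algorithms with bounded outputs, whatever their running time. In the isotropic case, with no retain data and a forget set independent of the teacher, one rescaled GA step is asymptotically optimal in mean squared distance to the retrained weights. If the forget inputs are also orthonormal, NPO gradient flow is strictly worse at each fixed temperature and every stopping time. Finally, we prove a finite-sample version of the one-step principle for the first layer of smooth networks trained to a regular local minimum on rotation-invariant retain data. Its error term is governed by the conditioning and the expected number of such minima.
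\end{abstract}

\section{Introduction}

Machine unlearning asks for the model that training would have produced had some of the data been absent \citep{cao}. For large language models, retraining is too expensive and most of the training corpus is out of reach at deletion time. Practical methods therefore fine-tune the trained model on the forget set, sometimes together with a sample of the retain set \citep{maini}.

\citet{npo} showed that the basic method of this kind, gradient ascent (GA), can destroy the model, and introduced Negative Preference Optimization (NPO) as a remedy. They proved that in logistic regression with nearly orthogonal inputs, NPO diverges logarithmically while GA diverges linearly. Their evidence that NPO also \emph{unlearns} better is empirical. On Gaussian-logistic data it gives a better Pareto curve between forget distance and retain distance, and with a retain loss it remains effective on the TOFU benchmark when 50--90\% of the data is deleted.

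A divergence rate does not say how close a method comes to the retrained model, or how close any method could come. Where is the true Pareto frontier when a large fraction of the data is forgotten, and which algorithm reaches it?

We settle this question in a high-dimensional Gaussian-logistic model. The answer rests on a simple observation. At the trained weights, the gradient of the unseen data cancels the gradient of everything else. At other weights there is no such relation. An optimal method therefore needs the forget gradient only at the trained weights, whereas GA and NPO keep re-evaluating it as they move.

\paragraph{Summary of contributions and paper outline.}
The first three items concern the logistic model of Section~\ref{sec:prelim}, under Assumption~\ref{ass}, as the dimension tends to infinity.
\begin{itemize}
\item We introduce Linearized Ascent and prove that it samples the conditional law of the retrained model, as measured by Lipschitz test functions (Section~\ref{sec:la}). The conditioning is on the exact trained weights, the forget set and the visible part of the retain set.
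\item We obtain the exact Pareto frontier of all algorithms with bounded outputs, and a convex objective that attains it (Section~\ref{sec:front}). The result allows any constant forget fraction below one.
\item For isotropic models with no visible retain data and a forget set independent of the teacher, one rescaled GA step minimizes the mean squared parameter error. With orthonormal forget inputs, the GA and NPO flows both miss this optimum by a constant (Section~\ref{sec:one}).
\item For smooth networks trained to a regular local minimum on rotation-invariant retain data, we bound what a forget-only algorithm can gain in the first layer by leaving the span of the trained weights and the first gradient (Section~\ref{sec:net}). This bound needs no convexity.
\end{itemize}

\subsection{Related work}

The closest statistical result is due to \citet{xie}, whose unlearner receives the same information as ours. For squared loss, they find the minimax rate for estimating the population parameter. Their lower bound holds up to constants, for dimension at most of the order of the square root of the sample size and forget fraction at most one half. Their estimator also freezes the forget gradient at the trained weights. \citet{radic} and \citet{cheng} prove worst-case lower bounds using datasets that the unlearner cannot distinguish, and the latter exhibit a retain--forget trade-off on constructed examples. We obtain exact average-case limits in the proportional regime, with the retrained model itself as the target. The survey of \citet{maleki} describes the fundamental limits of unlearning as largely unknown.

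Among positive results, \citet{melamed} show that one GA step unlearns in linear models and two-layer networks on nearly orthogonal data. \citet{pandey} certify a noisy Newton step in the proportional regime, using the retain Hessian and fewer than $n^{1/4}$ deletions. \citet{mavro} show how ascent can fail under correlations. Fine-tuning toward predicted outputs of the retrained model was proposed by \citet{georgiev}; we identify the optimal predictions.

Our proofs use several existing tools. The asymptotics of a single convex estimator are well understood \citep{toh,sur,loureiro,miolane}. The analysis of two estimators through a conditional Gordon inequality is due to \citet{cad}, and Lemmas~\ref{lem:gordon} and~\ref{lem:ref} follow these works. The density of a randomly perturbed estimator appears in \citet{cms}, and \citet{barber} use it to condition data on an estimator. It is a form of the Kac--Rice formula, which \citet{asgari} apply to high-dimensional empirical risks. The new step is to extract from this density the full high-dimensional posterior of a second estimator.

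\section{Preliminaries on Machine Unlearning}\label{sec:prelim}

\paragraph{Model.}
Let $p(u)=1/(1+e^{-u})$ and $\pi_\theta(1|x)=p(\inn x\theta)$ for $\theta\in\R^d$. The cross-entropy loss is $\ell(h,y)=\log(1+e^h)-yh$. The training data has three parts: a forget set, a \emph{visible} retain set (possibly empty), and a \emph{hidden} retain set. The hidden set consists of $n$ examples
\[
x_i\sim\cN(0,I_d/d),\qquad y_i\sim{\rm Bern}\big(p(\inn{x_i}{\theta_0})\big),
\]
which, given the unknown teacher $\theta_0$, are independent of each other and of the remaining data. Let $X\in\R^{n\times d}$ have rows $x_i$, and let $\Lambda(h)=\sum_{i\le n}\ell(h_i,y_i)$.

Write $F$ for the summed loss on the forget set, and $K$ for the regularizer plus the summed loss on the visible retain set. With $K_1=K+F$ and $K_2=K$, the reference and retrained models are
\[
\theta_\rf=\argmin_\theta\ \Lambda(X\theta)+K_1(\theta),\qquad
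\theta_\rt=\argmin_\theta\ \Lambda(X\theta)+K_2(\theta).
\]
We condition throughout on the forget set and the visible retain set. Thus $K$ and $F$ are fixed functions, and $\theta_0$ has a conditional density, which we write as proportional to $e^{-V}$.

\begin{assumption}\label{ass}
For a constant $L\ge1$, we have $\delta:=n/d\in[1/L,L]$. Each $U\in\{K_1,K_2,V\}$ is $C^2$ and satisfies $I/L\preceq\nabla^2U\preceq LI$ and $\|\nabla U(0)\|\le L\sqrt d$.
\end{assumption}

For example, take a ridge penalty $\lambda\|\theta\|^2/2$ and a prior $\theta_0\sim\cN(0,\sigma_0^2I)$, with $\lambda,\sigma_0>0$ fixed. Let the forget and visible inputs be independent of $\theta_0$ and form a matrix with $O(d)$ rows and bounded operator norm. Each of their labels may be drawn from the teacher or chosen independently of it. Then $V$ is a quadratic plus a logistic loss, and the conditions on $K_1,K_2,V$ hold. This covers the deletion of a random 90\% of an i.i.d.\ sample, with high probability, as well as forget sets that are not Gaussian. Hidden inputs with a known, well-conditioned covariance reduce to our setting by whitening.

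\paragraph{Unlearning algorithms.}
An \emph{algorithm} outputs $\theta_\alg$, a measurable function of $\theta_\rf$ and an independent random seed. It may depend in any way on the forget set, the visible retain set, $V$ and $n$. One example is gradient descent on the NPO loss
\[
\cL_{{\rm NPO},\beta}(\theta)=\frac2\beta\sum_{(x,y)\text{ in the forget set}}\log\Big(1+\Big(\frac{\pi_\theta(y|x)}{\pi_{\theta_\rf}(y|x)}\Big)^\beta\Big),
\]
with or without a retain loss on the visible examples. As $\beta\to0$ its gradient tends to $-\nabla F$, so we let $\beta=0$ denote GA.

\paragraph{Forget distance and retain distance.}
Let $\nu_f$ and $\nu_r$ be fixed input distributions whose second moment matrices are at most $(L/d)I$. Following \citet{npo}, define
\[
D_f(\theta)=\E_{x\sim\nu_f}{\rm KL}\big(\pi_{\theta_\rt}(\cdot|x)\,\|\,\pi_\theta(\cdot|x)\big),
\]
and define $D_r$ in the same way from $\nu_r$. In the main example, $\nu_f$ is uniform on the $\Theta(d)$ forget inputs and $\nu_r=\cN(0,I/d)$. The retain distance is then measured on fresh inputs from the retain distribution.

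\subsection{Why exact weights make lower bounds difficult}

Standard high-dimensional asymptotics describe Lipschitz functions of an estimator. An unlearning algorithm need not be Lipschitz, and it sees $\theta_\rf$ to infinite precision. If the hidden inputs took finitely many values, the exact weights could in principle identify the hidden dataset. A lower bound against all algorithms must therefore control the conditional law given the exact value of $\theta_\rf$.

\section{Linearized Ascent}\label{sec:la}

In high dimensions, the hidden data acts on training like a quadratic penalty centered at a noisy multiple of the teacher. Stationarity at $\theta_\rf$ reveals the center for the original run. The center for the retraining run is correlated with it. Our method resamples the second center given the first.

\paragraph{Calibration constants.}
The method uses seven scalars: $\kappa_1,\kappa_2\ge0$, $m_1,m_2\in\R$, and a $2\times2$ matrix $\Gamma\succeq0$. Given these, let $T_j$ be the inverse of the map $\theta\mapsto\nabla K_j(\theta)+\kappa_j\theta$. Draw $(Z_1,Z_2)\sim\cN(0,\Gamma\otimes I_d)$ independently of $\theta_0$, and set
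\[
\bar\theta_0=\theta_0,\qquad\bar\theta_j=T_j(m_j\theta_0+Z_j)\quad(j=1,2).
\]
We call this the \emph{Gaussian model}. It defines a $3\times3$ matrix $C$ and two numbers $\tau_1,\tau_2$ by
\[
C_{jk}=\tfrac1d\E\inn{\bar\theta_j}{\bar\theta_k},\qquad
\tau_j=\tfrac1d\E\,{\rm tr}\big(\nabla^2K_j(\bar\theta_j)+\kappa_jI\big)^{-1}.
\]
Next, draw $(\Omega_0,\Omega_1,\Omega_2)\sim\cN(0,C)$ and then $Y\sim{\rm Bern}(p(\Omega_0))$. Let $g_j(\omega,y)$ be the unique root $g$ of $g=p(\omega-\tau_jg)-y$, and put $R_j=g_j(\Omega_j,Y)$. We require, for $j,k\in\{1,2\}$,
\begin{equation}\label{eq:fp}
\Gamma_{jk}=\delta\,\E[R_jR_k],\qquad
\kappa_j=\delta\,\E[\partial_\omega g_j(\Omega_j,Y)],\qquad
m_j=\delta\,\E\big[p'(\Omega_0)\big(g_j(\Omega_j,0)-g_j(\Omega_j,1)\big)\big].
\end{equation}
These equations involve neither the hidden data nor the realized teacher.

\begin{proposition}[The calibration constants exist]\label{prop:fp}
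Under Assumption~\ref{ass}, the system \eqref{eq:fp} has a solution. For every solution, $\kappa,m,\Gamma,C,\tau$ are bounded. Moreover $\kappa_j$, $\tau_j$, $\Gamma_{jj}$, $1-\kappa_j\tau_j$ and the least eigenvalue of $(C_{jk})_{j,k\in\{0,1\}}$ are bounded away from zero. All bounds depend only on $L$.
\end{proposition}

The proof is in Appendix~\ref{app:fp}. Fix any solution, and put $c=\Gamma_{12}/\Gamma_{11}$ and $\rho=(\Gamma_{22}-c\,\Gamma_{12})^{1/2}$.

\paragraph{The sampler.}
Linearized Ascent has three steps.
\begin{enumerate}
\item Compute $z=\nabla F(\theta_\rf)+\nabla K(\theta_\rf)+\kappa_1\theta_\rf$.
\item Draw $\xi\sim\cN(0,I_d)$ and, independently, a teacher $t$ from the strongly log-concave density
\[
\mu_z(t)\propto\exp\big(-V(t)-\|z-m_1t\|^2/(2\Gamma_{11})\big).
\]
\item Output $\tilde\theta=T_2\big(cz+(m_2-cm_1)t+\rho\xi\big)$.
\end{enumerate}
We write $\Pi$ for the law of $\tilde\theta$ given $\theta_\rf$.

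\paragraph{Connection with gradient ascent.}
With $\theta_{\rm c}=(c\kappa_1\theta_\rf+(m_2-cm_1)t+\rho\xi)/\kappa_2$, the last step reads
\[
\tilde\theta=\argmin_\theta\ \underbrace{K(\theta)}_{\text{retain loss}}
-\underbrace{c\,\inn{\nabla F(\theta_\rf)+\nabla K(\theta_\rf)}{\theta}}_{\text{linearized ascent}}
+\underbrace{\tfrac{\kappa_2}2\|\theta-\theta_{\rm c}\|^2}_{\text{stand-in for hidden data}}.
\]
This objective is strongly convex, so it can be minimized to convergence without early stopping.

\subsection{The conditional law of the retrained model}

\begin{theorem}[Linearized Ascent samples the retrained model]\label{thm:main}
Under Assumption~\ref{ass}, there is a sequence $\epsilon_d\to0$, depending only on $L$, with the following property. For every measurable $\varphi:\R^d\times\R^d\to\R$ that is $1$-Lipschitz in its second argument,
\[
\E\Big[\Big(\varphi(\theta_\rf,\theta_\rt)-\int\varphi(\theta_\rf,\theta)\,\Pi(d\theta)\Big)^2\Big]\le\epsilon_d\,d .
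\]
\end{theorem}

The weights have norm of order $\sqrt d$, so the error is negligible on their scale. No regularity is required in the first argument, which lets $\varphi$ contain an arbitrary unlearning algorithm. The theorem also shows that $\tilde\theta$ matches the retrained model on Lipschitz statistics such as the average loss under $\nu_f$. It is not a differential privacy guarantee. The proof is in Appendix~\ref{app:main}.

\section{The Pareto Frontier}

\subsection{Optimal unlearning with partial retain data}\label{sec:front}

\paragraph{Distillation attains the frontier.}
Define soft labels $q(x)=\int p(\inn x\theta)\,\Pi(d\theta)$. Fix a constant $R>0$. For $w\in[0,1]$, let $\nu_w=w\nu_f+(1-w)\nu_r$, and let $\theta_w$ be the minimum-norm minimizer of the convex function $\E_{x\sim\nu_w}\ell(\inn x\theta,q(x))$ over $\|\theta\|\le R\sqrt d$. With ${\rm Ent}$ the binary entropy, set
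\[
\mathcal F(w)=\E\,\E_{x\sim\nu_w}\Big[\ell\big(\inn x{\theta_w},q(x)\big)-\int{\rm Ent}\big(p(\inn x\theta)\big)\,\Pi(d\theta)\Big].
\]

\begin{theorem}[Exact Pareto frontier]\label{thm:front}
Under Assumption~\ref{ass}, every algorithm with $\|\theta_\alg\|\le R\sqrt d$ satisfies
\[
w\,\E D_f(\theta_\alg)+(1-w)\,\E D_r(\theta_\alg)\ge\mathcal F(w)-o(1)\qquad\text{for all }w\in[0,1].
\]
For $\theta_\alg=\theta_w$, the left side equals $\mathcal F(w)+o(1)$. The $o(1)$ terms depend only on $L$ and $R$.
\end{theorem}

Since algorithms may randomize, the attainable pairs $(\E D_f,\E D_r)$ form a convex set. Theorem~\ref{thm:front} gives all the supporting lines of its Pareto frontier.

\paragraph{A fixed share of the error cannot be removed.}
The next result compares any algorithm with the best linear combination of the reference model and the teacher.

\begin{proposition}[Error floor]\label{prop:floor}
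Under Assumption~\ref{ass}, every algorithm, even one that is told $\theta_0$, satisfies
\[
\|\theta_\alg-\theta_\rt\|\ge\frac{\kappa_2\tau_2}{\sqrt\delta}\,{\rm dist}\big(\theta_\rt,{\rm span}(\theta_0,\theta_\rf)\big)-o_P(\sqrt d).
\]
\end{proposition}

The prefactor is bounded away from zero by Proposition~\ref{prop:fp}. Both results are proved in Appendix~\ref{app:front}.

\subsection{Unlearning from negative samples only}\label{sec:one}

\paragraph{One gradient ascent step is optimal.}
Suppose now that no retain data is visible, that the forget set is independent of the teacher, and that the penalty and prior are isotropic. That is, for fixed $\lambda,\sigma_0>0$,
\begin{equation}\label{eq:iso}
K(\theta)=\lambda\|\theta\|^2/2,\qquad V(t)=\|t\|^2/(2\sigma_0^2).
\end{equation}
Put $S_{jk}=\sigma_0^2m_jm_k+\Gamma_{jk}$ and
\[
\gamma=\frac1{\lambda+\kappa_1},\qquad
a=\frac{S_{12}(\lambda+\kappa_1)}{S_{11}(\lambda+\kappa_2)},\qquad
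\sigma^2=\frac{S_{22}-S_{12}^2/S_{11}}{(\lambda+\kappa_2)^2},\qquad
\theta_\one=a\big(\theta_\rf+\gamma\nabla F(\theta_\rf)\big).
\]

\begin{corollary}[Optimality of one step]\label{cor:one}
Under Assumption~\ref{ass} and \eqref{eq:iso}, we have $\Pi=\cN(\theta_\one,\sigma^2I)$. Every algorithm with $\E\|\theta_\alg\|^2=O(d)$ satisfies
\[
\tfrac1d\E\|\theta_\alg-\theta_\rt\|^2=\sigma^2+\tfrac1d\E\|\theta_\alg-\theta_\one\|^2+o(1).
\]
\end{corollary}

This is not a small-deletion expansion. The forget set may be most of the data, and the step may be comparable in length to $\theta_\rf$. Any departure from $\theta_\one$ adds its full squared length to the error.

\paragraph{Early stopping does not make NPO optimal.}
Orthonormal inputs are the simplest case of the setting in which \citet{npo} prove slow divergence. Already there, the NPO trajectory misses the optimum.

\begin{proposition}[GA and NPO are strictly suboptimal]\label{prop:npo}
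In the setting of Corollary~\ref{cor:one}, suppose that there are at least $d/L$ forget inputs and that they are orthonormal. Fix $\beta\ge0$, and let $\theta(s)$ be the gradient flow of $\cL_{{\rm NPO},\beta}$ started at $\theta_\rf$. There is a constant $c_\beta>0$ such that, with probability tending to one,
\[
\inf_{s\ge0}\|\theta(s)-\theta_\one\|^2\ge c_\beta d .
\]
Hence every algorithm that outputs a point of this flow has $\frac1d\E\|\theta_\alg-\theta_\rt\|^2\ge\sigma^2+c_\beta-o(1)$.
\end{proposition}

Appendix~\ref{app:one} proves both statements.

\section{Beyond Linear Models}\label{sec:net}

\paragraph{Setup.}
Consider parameters $\theta=(W,w)\in\R^{d\times k}\times\R^{d'}$, where $W$ is the first layer of a network and $w$ holds the other weights. A rotation $O\in SO(d)$ acts by $O\theta=(OW,w)$. The forget loss $F$ is a fixed $C^2$ function. The retain loss $\cL$, including the regularizer, is a random $C^2$ function hidden from the algorithm. We assume that
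\begin{equation}\label{eq:inv}
(\cL\circ O^{-1},\,O\theta_\rt)\ \text{ has the same law as }\ (\cL,\theta_\rt)\qquad\text{for every }O\in SO(d).
\end{equation}
This holds, for instance, with spherically symmetric retain inputs, a uniformly oriented teacher independent of the forget set, weight decay, and retraining by SGD from an isotropic initialization.

Fix $c_0,M>0$. Call $\theta$ \emph{regular} if
\[
\lambda_{\min}(\nabla^2\cL(\theta))+\lambda_{\min}(\nabla^2F(\theta))>c_0,\qquad
\|\nabla^2\cL(\theta)\|_{\rm op}<M,\qquad
{\rm rank}\,[W,\nabla_WF(\theta)]=2k .
\]
Let $N$ be the number of regular stationary points of $\cL+F$; these are local minima. Training may choose $\theta_\rf$ by any rule. Let $P$ be the projection of $\R^d$ onto the columns of $[W_\rf,\nabla_WF(\theta_\rf)]$.

\begin{theorem}[One-step principle for networks]\label{thm:net}
Assume \eqref{eq:inv} and $d\ge2k+4$. Let $\mathcal E$ be an event of positive probability on which $\theta_\rf$ is a regular stationary point and $\|W_\rt\|_{\rm op}\le R$. Write $\E_{\mathcal E}$ for expectation given $\mathcal E$. For every algorithm with square-integrable first layer $W_\alg$,
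\[
\E_{\mathcal E}\|W_\alg-W_\rt\|_F^2\ge\E_{\mathcal E}\|PW_\alg-W_\rt\|_F^2+\tfrac12\E_{\mathcal E}\|(I-P)W_\alg\|_F^2-\Delta,
\]
where
\[
\Delta=\frac{32R^2}{d-2k-2}\Big(\frac{32k^2M^2}{c_0^2}+\log\frac{\E N}{\P(\mathcal E)}\Big).
\]
\end{theorem}

The projected output has the form $W_\rf A+\nabla_WF(\theta_\rf)B$ with $k\times k$ matrices $A$ and $B$. It is one GA step with data-dependent matrix coefficients. For strongly convex objectives, such as ridge-regularized multiclass logistic regression, $N\le1$. In general, if $k$, $M/c_0$ and $1/\P(\mathcal E)$ are bounded, then gaining a constant multiple of $R^2$ over all such steps requires $\E N$ to be exponential in $d$. We do not bound $\E N$ for particular nonconvex networks. The proof is in Appendix~\ref{app:net}.

\section{Conclusion}

In the proportional Gaussian-logistic model, we identified the conditional law of the retrained model and used it to find the exact Pareto frontier of unlearning. The optimal method freezes the forget gradient at the reference model and solves convex problems, so it involves no divergence that needs to be slowed. Our analysis relies on Gaussian or rotation-invariant hidden inputs, and we report no experiments. It remains open whether the frontier is the same for other input distributions, and whether linearizing the forget loss helps on language models.

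\appendix
\section{Proofs}

Write $\theta_1=\theta_\rf$, $\theta_2=\theta_\rt$ and $\ip uv=\inn uv/d$. For scalars, $u\approx v$ means $u-v=o_P(1)$. For vectors, it means $\|u-v\|=o_P(\sqrt d)$. Scalar functions act on vectors coordinatewise.

We use three standard facts about a density $\nu\propto e^{-U}$ with $\nabla^2U\succeq I/L'$; see \citet{bgl} for the first two.
\begin{itemize}
\item[(F1)] ${\rm Var}_\nu f\le L'\,\E_\nu\|\nabla f\|^2$. If $f$ is $1$-Lipschitz, then $\nu(|f-\E_\nu f|>s)\le2e^{-s^2/(2L')}$.
\item[(F2)] If $d\nu'\propto e^fd\nu$ and $\|\nabla f\|\le M$, then the Wasserstein distance satisfies $W_2(\nu',\nu)\le L'M$. This combines the log-Sobolev and Talagrand inequalities.
\item[(F3)] If also $\nabla^2U\preceq L''I$, then ${\rm Cov}(\nu)\succeq I/L''$. This is the Cram\'er--Rao bound.
\end{itemize}
Each $T_j$ is $L$-Lipschitz, and $\|T_j(0)\|\le L^2\sqrt d$. Strong convexity gives $\|\theta_j\|\le L(L\sqrt d+\|X\|_{\rm op}\sqrt n)$ for $j=1,2$. By (F2), $z\mapsto\mu_z$ is $O(1)$-Lipschitz in $W_2$ once Proposition~\ref{prop:fp} is known. The norms of $\theta_0,\theta_1,\theta_2,\tilde\theta$ therefore have fourth moments $O(d^2)$.

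Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E\ip{Z'}{\bar\theta_j}=\tau_j\,\E\ip{Z'}{Z_j},\qquad
\delta\,\E[\Omega R_j]=\kappa_j\E[\Omega\Omega_j]-m_j\E[\Omega\Omega_0].
\end{equation}
In the first identity, $(Z',Z_j)$ has i.i.d.\ centered Gaussian coordinate pairs and is independent of $\theta_0$. In the second, which uses \eqref{eq:fp}, $\Omega$ is centered, jointly Gaussian with $(\Omega_0,\Omega_1,\Omega_2)$, and independent of $Y$ given them.

\subsection{Proof of Proposition~\ref{prop:fp}}\label{app:fp}

Put $H_j=\Omega_j-\tau_jR_j$. Then $R_j=p(H_j)-Y$ and $\partial_\omega g_j(\Omega_j,Y)=p'(H_j)/(1+\tau_jp'(H_j))$. Since $|g_j|\le1$ and $0<p'\le1/4$, the right sides of \eqref{eq:fp} take values in the compact convex set
\[
\{0\le\kappa_j\le\delta/4,\ \ |m_j|\le\delta/2,\ \ \Gamma\succeq0,\ \ \Gamma_{jj}\le\delta\}.
\]
They are continuous in $(\kappa,m,\Gamma)$ by dominated convergence, so Brouwer's theorem gives a solution.

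On this set $C$ is bounded, and $(L+\kappa_j)^{-1}\le\tau_j\le(1/L+\kappa_j)^{-1}$. This bounds $\tau_j$ and $1-\kappa_j\tau_j$ from below. With probability at least $1/2$, $H_j$ lies in an interval depending only on $L$, which bounds $\Gamma_{jj}$ and $\kappa_j$ from below. By (F3), $C_{00}\ge1/L$. For any $\alpha$, \eqref{eq:stein} gives $\E\ip{Z_1}{\bar\theta_1-\alpha\theta_0}=\tau_1\Gamma_{11}$. Hence $\E\|\bar\theta_1-\alpha\theta_0\|^2/d\ge\tau_1^2\Gamma_{11}$, and $C_{00}C_{11}-C_{01}^2\ge\tau_1^2\Gamma_{11}/L$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

It suffices to bound the error by $o(d)$ along an arbitrary sequence of instances and test functions. Passing to subsequences, we may assume that $\delta,\kappa,m,\Gamma,C,\tau$ converge.

We first perturb the training objective. Let $b\sim\cN(0,\varepsilon^2I_d)$ be independent of everything else, for an arbitrary sequence $0<\varepsilon\le1/d$. Redefine $\theta_1$ as the minimizer of $\Lambda(X\theta)+K_1(\theta)-\inn b\theta$. This moves $\theta_1$ by at most $L\|b\|$. Set
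\[
h_0=X\theta_0,\quad h=X\theta_1,\quad r=p(h)-y,\quad G=\nabla K_1(\theta_1),\quad z=G+\kappa_1\theta_1,\quad Z=z-m_1\theta_0,
\]
and let $D={\rm diag}(p'(h))$ and $H=\nabla^2K_1(\theta_1)$. Stationarity reads $b=X^\top r+G$. For fixed data, this is a $C^1$ diffeomorphism between $\theta_1$ and $b$. The joint density of $(\theta_0,X,y,\theta_1)$ is therefore proportional to
\begin{equation}\label{eq:dens}
e^{-V(\theta_0)}\cdot e^{-d\|X\|_F^2/2}\cdot e^{-\Lambda(h_0)}\cdot e^{-\|X^\top r+G\|^2/(2\varepsilon^2)}\cdot\det(X^\top DX+H).
\end{equation}

We need four lemmas, whose proofs are in Appendices~\ref{app:gordon}--\ref{app:teacher}. In them, $\xi\in\R^d$ and $\eta\in\R^n$ are fresh standard Gaussian vectors. The first lemma verifies a guess for the minimizer of a problem with a partly revealed design.

\begin{lemma}[Verifying a candidate]\label{lem:gordon}
Let $y$, a matrix $B$ with $\|B\|_{\rm op}=O_P(1)$, and orthogonal projections $P,Q$ of corank at most two be measurable for a $\sigma$-field $\cG$. Let $X^\circ=B+PX'Q$, where $X'$ has i.i.d.\ $\cN(0,1/d)$ entries and is independent of $\cG$. Let $\theta^\circ$ minimize $\Lambda(X^\circ\theta)+K_j(\theta)$, and let $r^\circ=p(X^\circ\theta^\circ)-y$.

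Given $\cG$, let $\hat\theta$ and $\hat h$ be $O(1)$-Lipschitz functions of $(\xi,\eta)$ with norms $O_P(\sqrt d)$, and let $\hat r=p(\hat h)-y$. Suppose that, for bounded numbers $\kappa,\tau,\varrho,\varsigma\ge0$,
\begin{itemize}
\item[(a)] $\nabla K_j(\hat\theta)+B^\top\hat r+\kappa Q\hat\theta\approx\varrho\xi$;
\item[(b)] $\hat h+\tau P\hat r\approx B\hat\theta+\varsigma\eta$;
\item[(c)] $\|P\hat r\|^2/d\approx\varrho^2$, \ $\|Q\hat\theta\|^2/d\approx\varsigma^2$, \ $\ip\eta{\hat r}\approx\kappa\varsigma$, \ $\ip\xi{\hat\theta}\approx\tau\varrho$.
\end{itemize}
Then $\varphi(\theta^\circ)=\E[\varphi(\hat\theta)|\cG]+o_P(\sqrt d)$ for any $\cG$-measurable $1$-Lipschitz $\varphi$. The same holds for $r^\circ$ and $\hat r$.
\end{lemma}

\begin{lemma}[The reference model]\label{lem:ref}
The following statements hold for $0\le\varepsilon\le1/d$.
\begin{itemize}
\item[(i)] Let $f,f'$ be $O(1)$-Lipschitz maps from $\R^{3d}$ to a Euclidean space, with norms $O(\sqrt d)$ at the origin. Let $\bar z=m_1\theta_0+Z_1$. Then
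\[
\ip{f(\theta_0,z,\xi)}{f'(\theta_0,z,\xi)}\approx\E\ip{f(\theta_0,\bar z,\xi)}{f'(\theta_0,\bar z,\xi)}.
\]
\item[(ii)] The $W_2$ distance between the empirical law of $(h_{0,i},y_i,h_i)_{i\le n}$ and the law of $(\Omega_0,Y,H_1)$ is $o_P(1)$.
\end{itemize}
\end{lemma}

\begin{lemma}[The retrained model given the teacher]\label{lem:retr}
Let $\varphi$ be a $1$-Lipschitz function that depends measurably on $(\theta_0,\theta_1)$. Then
\[
\varphi(\theta_2)=\E_\xi\,\varphi\big(T_2(m_2\theta_0+cZ+\rho\xi)\big)+o_P(\sqrt d).
\]
\end{lemma}

\begin{lemma}[The teacher given the reference model]\label{lem:teacher}
Let $\psi$ be a $1$-Lipschitz function that depends measurably on $\theta_1$. Then $\psi(\theta_0)=\int\psi\,d\mu_z+o_P(\sqrt d)$.
\end{lemma}

Given $\varphi$ as in the theorem, put $\psi(t)=\E_\xi\,\varphi(\theta_1,T_2(cz+(m_2-cm_1)t+\rho\xi))$. This function is $O(1)$-Lipschitz. Lemmas~\ref{lem:retr} and~\ref{lem:teacher} give
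\[
\varphi(\theta_1,\theta_2)=\psi(\theta_0)+o_P(\sqrt d)=\int\varphi(\theta_1,\theta)\,\Pi(d\theta)+o_P(\sqrt d).
\]
The difference between the two ends is at most $\int\|\theta_2-\theta\|\,\Pi(d\theta)$, whose fourth moment is $O(d^2)$. By uniform integrability, its second moment is $o(d)$.

It remains to remove the perturbation. Fix $d$ and take $\varepsilon=0$. The map $\theta_1\mapsto\varphi(\theta_1,\cdot)-\varphi(\theta_1,0)$ takes values in the set of $1$-Lipschitz functions vanishing at $0$. This set is convex, and it is compact and metrizable under locally uniform convergence. By Lusin's theorem and Dugundji's extension theorem, the map agrees with a continuous map into the same set outside an event of arbitrarily small probability. By the moment bound above, we can thus make $\varphi$ jointly continuous while changing the mean squared error by at most $1$. For continuous $\varphi$, dominated convergence shows that the error is continuous at $\varepsilon=0$. Choose $\varepsilon\in(0,1/d]$ that changes it by at most $1$. The perturbed bound holds for every such sequence $\varepsilon$, so the unperturbed error is at most $o(d)+2$. \qed

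\subsection{Proof of Lemma~\ref{lem:gordon}}\label{app:gordon}

The convex conjugate $\Lambda^*$ is continuous and $4$-strongly convex on its domain $\mathcal V=\prod_i[-y_i,1-y_i]$. The vector $\hat r$ maximizes $\inn v{\hat h}-\Lambda^*(v)$. Define
\begin{align*}
\Phi(\theta,v)&=K_j(\theta)+\inn v{B\theta}-\Lambda^*(v)+\inn{Pv}{X'Q\theta},\\
\Psi(\theta,v)&=K_j(\theta)+\inn v{B\theta}-\Lambda^*(v)+\big(\|Q\theta\|\inn\eta{Pv}-\|Pv\|\inn\xi{Q\theta}\big)/\sqrt d .
\end{align*}
Then $(\theta^\circ,r^\circ)$ is the saddle point of $\Phi$. Gordon's inequality \citep{toh,miolane}, applied given $\cG$, states that for compact $\mathcal A\subset\R^d$ and $\mathcal A'\subset\mathcal V$, and any $s$,
\[
\P\Big(\min_{\mathcal A}\max_{\mathcal A'}\Phi<s\Big)\le2\,\P\Big(\min_{\mathcal A}\max_{\mathcal A'}\Psi\le s\Big),\qquad
\P\Big(\max_{\mathcal A'}\min_{\mathcal A}\Phi>s\Big)\le2\,\P\Big(\max_{\mathcal A'}\min_{\mathcal A}\Psi\ge s\Big).
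\]

A centered ball $\mathcal B$ of radius $O(\sqrt d)$ contains $\theta^\circ$ and $\hat\theta$ with probability as close to one as we wish, so we may work in $\mathcal B$. Note that $Q\xi\approx\xi$ and $P\eta\approx\eta$. By (c), uniformly on $\mathcal B$ and $\mathcal V$,
\begin{align*}
\Psi(\theta,\hat r)&=K_j(\theta)+\inn{B^\top\hat r-\varrho\xi}\theta+\kappa\|Q\hat\theta\|\|Q\theta\|-\Lambda^*(\hat r)+o_P(d),\\
\Psi(\hat\theta,v)&=K_j(\hat\theta)+\inn v{B\hat\theta+\varsigma\eta}-\tau\|P\hat r\|\|Pv\|-\Lambda^*(v)+o_P(d).
\end{align*}
We have $\|Q\hat\theta\|\|Q\theta\|\ge\inn{Q\hat\theta}\theta$ and $\|P\hat r\|\|Pv\|\ge\inn{P\hat r}v$, with equality at $\theta=\hat\theta$ and $v=\hat r$. By (b), $\Psi(\hat\theta,\hat r)=K_j(\hat\theta)+\Lambda(\hat h)+o_P(d)$. By (F1), this equals $s_0+o_P(d)$, where $s_0=\E[K_j(\hat\theta)+\Lambda(\hat h)|\cG]$. Now (a), (b) and strong convexity give
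\[
\Psi(\theta,\hat r)\ge s_0+\frac{\|\theta-\hat\theta\|^2}{2L}-o_P(d),\qquad
\Psi(\hat\theta,v)\le s_0-2\|v-\hat r\|^2+o_P(d).
\]
The two Gordon inequalities on $\mathcal B\times\mathcal V$ yield $\Phi(\theta^\circ,r^\circ)=s_0+o_P(d)$.

Fix $\epsilon>0$ and let $\mathcal A=\{\theta\in\mathcal B:|\varphi(\theta)-\E[\varphi(\hat\theta)|\cG]|\ge\epsilon\sqrt d\}$. By (F1), $\mathcal A$ is at distance at least $\epsilon\sqrt d/2$ from $\hat\theta$ with probability tending to one. The first Gordon inequality then gives $\min_{\mathcal A}\max_{\mathcal V}\Phi\ge s_0+\epsilon^2d/(16L)$ with probability tending to one. Since $\max_{\mathcal V}\Phi(\theta^\circ,\cdot)=s_0+o_P(d)$, we get $\theta^\circ\notin\mathcal A$. For $r^\circ$, apply the second Gordon inequality to the corresponding subset of $\mathcal V$. \qed

\subsection{Proof of Lemma~\ref{lem:ref}}

Both claims are unaffected by moving $\theta_1$ by $o_P(1)$, so we take $\varepsilon=0$. Given $\cG=\sigma(\theta_0,h_0,y)$, the matrix $X$ has the law of $B+X'Q$, where $B=h_0\theta_0^\top/\|\theta_0\|^2$ and $Q$ projects onto $\theta_0^\perp$. Write $\Omega_1=\alpha\Omega_0+\varsigma\eta_0$, with $\eta_0$ a standard Gaussian independent of $(\Omega_0,Y)$. Take $P=I$, $\kappa=\kappa_1$, $\tau=\tau_1$, $\varrho=\sqrt{\Gamma_{11}}$ and
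\[
\hat\theta=T_1(m_1\theta_0+\varrho\xi),\qquad\hat r=g_1(\alpha h_0+\varsigma\eta,y),\qquad\hat h=\alpha h_0+\varsigma\eta-\tau_1\hat r .
\]
By (F1), the normalized inner products of $\theta_0,\xi,\hat\theta$ concentrate at their expectations. By the law of large numbers, those of $h_0,\eta,\hat r$ approach $\delta$ times the second moments of $\Omega_0,\eta_0,R_1$. With \eqref{eq:stein}, this gives (c), and also
\[
Q\hat\theta\approx\hat\theta-\alpha\theta_0,\qquad B\hat\theta\approx\alpha h_0,\qquad B^\top\hat r\approx(\kappa_1\alpha-m_1)\theta_0 .
\]
The middle relation gives (b). The other two give (a), because $\nabla K_1(\hat\theta)=m_1\theta_0+\varrho\xi-\kappa_1\hat\theta$. So Lemma~\ref{lem:gordon} applies.

For (i), note that $z=T_1^{-1}(\theta_1)$ is $O(1)$-Lipschitz in $\theta_1$. The function $\sqrt d\,\ip f{f'}$ is $O(1)$-Lipschitz on any ball of radius $O(\sqrt d)$, and extends from that ball to a globally Lipschitz function. Add the independent Gaussian argument of $f$ and $f'$ to $\cG$. Lemma~\ref{lem:gordon} then lets us replace $z$ by $\bar z$, and (F1) lets us take expectations.

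For (ii), apply Lemma~\ref{lem:gordon} to $\varphi(r)=n^{-1/2}\sum_i\chi(h_{0,i},y_i,r_i)$ for bounded $1$-Lipschitz $\chi$. This gives weak convergence, in probability, of the empirical law of $(h_{0,i},y_i,r_i)$. Since $h_i=p^{-1}(r_i+y_i)$, the continuous mapping theorem gives weak convergence for $(h_{0,i},y_i,h_i)$. To obtain convergence in $W_2$, it suffices to bound fourth moments. Let $\theta^{(i)}$ be the minimizer without example $i$, which is independent of $x_i$. Since $|\partial_h\ell|\le1$, we have $\|\theta_1-\theta^{(i)}\|\le L\|x_i\|$. Thus $|h_i|\le|\inn{x_i}{\theta^{(i)}}|+L\|x_i\|^2$ and $\E h_i^4=O(1)$. Also $\E h_{0,i}^4=O(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:retr}}\label{app:retr}

\paragraph{Step 1: the conditional law of the design.}
Let $Q$ project onto $\{\theta_0,\theta_1\}^\perp$ and let $P$ project onto $r^\perp$. Put
\[
B=X-PXQ=X(I-Q)+rr^\top XQ/\|r\|^2,\qquad\cG=\sigma(\theta_0,\theta_1,y,B).
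\]
For fixed $(\theta_0,\theta_1,y)$, split $X$ orthogonally into $X(I-Q)$, $(I-P)XQ$ and $PXQ$. The first part determines $h_0,h,r,D$ and $P$, so Lebesgue measure factorizes over the three parts. Also $X^\top r=B^\top r$. In \eqref{eq:dens}, only the Gaussian factor in $X$ and the determinant depend on the third part. Given $\cG$, the law of $X$ is therefore that of $X^\circ=B+PX'Q$ tilted by $e^f$, where
\[
f(A)=\log\det(A^\top DA+H)
\]
and $D,H$ are fixed. The gradient of $f$ is $2DA(A^\top DA+H)^{-1}$. Its operator norm is at most $\sqrt L$, because
\[
\|D^{1/2}\|_{\rm op}\le\tfrac12,\qquad\|D^{1/2}A(A^\top DA+H)^{-1/2}\|_{\rm op}\le1,\qquad\|(A^\top DA+H)^{-1/2}\|_{\rm op}\le\sqrt L.
\]
So $\|\nabla f\|_F\le\sqrt{Ld}$. Fact (F2) with $L'=1/d$ gives a coupling with $\E[\|X-X^\circ\|_F^2|\cG]\le L/d$.

Let $\theta^\circ$ minimize $\Lambda(X^\circ\theta)+K_2(\theta)$. Comparing the gradients of the two objectives at $\theta^\circ$ gives
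\[
\|\theta_2-\theta^\circ\|\le L\|X-X^\circ\|_{\rm op}\big(\sqrt n+\|X\|_{\rm op}\|\theta^\circ\|\big)=O_P(1).
\]
It remains to apply Lemma~\ref{lem:gordon} to $\theta^\circ$.

\paragraph{Step 2: the candidate.}
Write $\Omega_2=\alpha_0\Omega_0+\alpha_1\Omega_1+\varsigma\eta_0$, with $\eta_0$ a standard Gaussian independent of $(\Omega_0,\Omega_1,Y)$. The coefficients are bounded by Proposition~\ref{prop:fp}. Take $\kappa=\kappa_2$, $\tau=\tau_2$, $\varrho=\rho$ and
\[
\hat\theta=T_2(m_2\theta_0+cZ+\rho\xi),\qquad\omega=\alpha_0h_0+\alpha_1(h+\tau_1r)+\varsigma\eta,\qquad\hat r=g_2(\omega,y),\qquad\hat h=\omega-\tau_2\hat r.
\]
By Lemma~\ref{lem:ref}(i), the normalized inner products of $(\theta_0,\theta_1,Z,\xi,\hat\theta)$ approach the expected ones of $(\theta_0,\bar\theta_1,Z_1,\xi,\bar\theta_2)$, where $Z_2=cZ_1+\rho\xi$. By Lemma~\ref{lem:ref}(ii) and the independence of $\eta$, those of $(h_0,h,r,\eta,\hat r)$ approach $\delta$ times the second moments of $(\Omega_0,H_1,R_1,\eta_0,R_2)$. In particular,
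\[
(I-Q)\hat\theta\approx\alpha_0\theta_0+\alpha_1\theta_1,\qquad(I-P)\hat r\approx cr .
\]
Together with \eqref{eq:stein}, this proves (c). It also gives
\begin{gather*}
\ip Z{\theta_0}\approx0,\qquad\ip Z{\theta_1}\approx\tau_1\Gamma_{11},\qquad\ip Z{\hat\theta}\approx\tau_2\Gamma_{12},\\
\ip{h_0}{\hat r}\approx\kappa_2C_{02}-m_2C_{00},\qquad\ip h{\hat r}\approx\kappa_2C_{12}-m_2C_{01}-\tau_1\Gamma_{12}.
\end{gather*}
Finally, stationarity gives $QX^\top r=Q(b-G)\approx-QZ$.

\paragraph{Step 3: conditions (a) and (b).}
Since $\ip Z{Q\hat\theta}\approx\tau_2\Gamma_{12}-\alpha_1\tau_1\Gamma_{11}$ and $\|r\|^2/d\approx\Gamma_{11}$,
\[
B\hat\theta\approx\alpha_0h_0+\alpha_1h-(c\tau_2-\alpha_1\tau_1)r=\omega-\varsigma\eta-c\tau_2r .
\]
On the other hand, $\hat h+\tau_2P\hat r\approx\omega-c\tau_2r$. This proves (b).

For (a), use $B^\top\hat r\approx(I-Q)X^\top\hat r-cQZ$ and $\nabla K_2(\hat\theta)=m_2\theta_0+cZ+\rho\xi-\kappa_2\hat\theta$. They give
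\[
\nabla K_2(\hat\theta)+B^\top\hat r+\kappa_2Q\hat\theta-\rho\xi\approx(I-Q)u,\qquad u=X^\top\hat r+m_2\theta_0+cZ-\kappa_2\hat\theta .
\]
The relations of Step 2 yield $\ip u{\theta_0}\approx0$ and $\ip u{\theta_1}\approx-\tau_1\Gamma_{12}+c\tau_1\Gamma_{11}=0$. The limiting Gram matrix of $(\theta_0,\theta_1)$ is nonsingular, so $(I-Q)u\approx0$. \qed

\subsection{Proof of Lemma~\ref{lem:teacher}}\label{app:teacher}

Write $t=\theta_0$, and draw $t'\sim\mu_z$ conditionally on everything else. We construct a change of variables that nearly exchanges $t$ and $t'$, fixes $\theta_1$ exactly, and changes the joint density by a factor $e^{o(d)}$.

\paragraph{Step 1: typical configurations.}
Let $e(z)$ be the mean of $\mu_z$. Both $e(z)$ and $(\int\|\cdot\|^2d\mu_z)^{1/2}$ are $O(1)$-Lipschitz in $z$ and have norm $O(\sqrt d)$ at $z=0$. By (F1), the quantities $\ip{t'}{t'}$, $\ip{t'}z$ and $\ip{t'}{\theta_1}$ are close to their conditional means given $z$. Lemma~\ref{lem:ref}(i) applies to those means. In the Gaussian model, $\mu_{\bar z}$ is exactly the law of $\theta_0$ given $\bar z$. The limits are therefore the same as with $t$ in place of $t'$:
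\begin{equation}\label{eq:typ}
\ip tt\approx\ip{t'}{t'},\qquad\ip{t-t'}z\approx0,\qquad\ip{t-t'}{\theta_1}\approx0 .
\end{equation}
By (F1) and (F3), $t'-e(z)$ has norm of order $\sqrt d$ and is asymptotically orthogonal to $t$, $e(z)$ and $\theta_1$. Hence, with probability tending to one, $\|t-t'\|$ is of order $\sqrt d$ and the normalized Gram matrix of $(\theta_1,t+t')$ has least eigenvalue bounded below. Also $\ip GZ\approx\Gamma_{11}(1-\kappa_1\tau_1)$, so $\|G\|$ is of order $\sqrt d$.

Let $v$ be the projection of $t-t'$ onto $G^\perp$. Let $u$ be the projection of $v$ onto $\{\theta_1,2t-v\}^\perp$. By \eqref{eq:typ} and these lower bounds, $u\approx v\approx t-t'$.

Choose an event $\mathcal T$, of probability tending to one, on which all these statements hold with deterministic error bounds. We also require on $\mathcal T$ that $\|X\|_{\rm op}=O(1)$, that $\|b\|^2\le2d\varepsilon^2$, and that $t,t',z,\theta_1$ have norm $O(\sqrt d)$.

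\paragraph{Step 2: the exchange.}
On $\{u\ne0\}$, define $A=I-2vu^\top/\|u\|^2$. Since $\inn uv=\|u\|^2$, we have $Av=-v$ and $A^2=I$. The orthogonality relations defining $u$ and $v$ give
\[
A\theta_1=\theta_1,\qquad A(t-v)=t,\qquad A^\top G=G .
\]
For fixed $(\theta_1,y)$, consider the map
\[
(t,t',X)\longmapsto(t-v,\ t'+v,\ XA).
\]
It sends $(v,u)$ to $(-v,-u)$ and fixes $2t-v$ and $A$, so it is an involution. It is linear in $(t,t')$, and linear in $X$ for fixed $(t,t')$. It therefore preserves Lebesgue measure.

The joint density is \eqref{eq:dens} times $\mu_z(t')$. On $\mathcal T$, the matrix $A$ is within $o(1)$ of an orthogonal reflection, so $AA^\top-I$ has rank at most two and norm $o(1)$. We compare the factors at a point of $\mathcal T$ and at its image.
\begin{itemize}
\item The product $e^{-V(t)}\mu_z(t')$ changes by $e^{o(d)}$. Indeed, $t-v\approx t'$ and $t'+v\approx t$, and $\|z-m_1t\|^2-\|z-m_1t'\|^2=o(d)$ by \eqref{eq:typ}.
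\item The Gaussian factor in $X$ changes by $e^{o(d)}$, because $\|XA\|_F^2-\|X\|_F^2=o(1)$.
\item The vectors $h_0,h,r$ are unchanged, and hence so are $\Lambda(h_0)$ and $D$.
\item The vector $b=X^\top r+G$ becomes $A^\top b$, and $\|A^\top b\|^2-\|b\|^2=o(d\varepsilon^2)$.
\item The determinant becomes $\det(X^\top DX+A^\top HA)$, since $A^2=I$. This matrix and $X^\top DX+H$ differ by rank at most two, and each is at most a constant times the other in the semidefinite order. Their determinants agree up to a constant factor.
\end{itemize}
At the image point, the second coordinate $t'+v$ is within $o(\sqrt d)$ of $t$. For fixed $\epsilon>0$ and large $d$, (F1) now gives
\[
\P\Big(\mathcal T,\ \big|\psi(t)-\textstyle\int\psi\,d\mu_z\big|>2\epsilon\sqrt d\Big)\le e^{o(d)}\,\P\Big(\big|\psi(t')-\int\psi\,d\mu_z\big|>\epsilon\sqrt d\Big)\le2e^{o(d)-\epsilon^2d/(2L)}.
\]
The right side tends to zero. \qed

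\subsection{Proofs of Theorem~\ref{thm:front} and Proposition~\ref{prop:floor}}\label{app:front}

\paragraph{Theorem~\ref{thm:front}.}
The KL divergence from ${\rm Bern}(p(u))$ to ${\rm Bern}(p(v))$ is ${\rm kl}(u,v)=\ell(v,p(u))-{\rm Ent}(p(u))$. It satisfies $|\partial_u{\rm kl}|=p'(u)|u-v|\le1+|v|$. By Cauchy--Schwarz, the function
\[
\theta\mapsto\E_{x\sim\nu_w}{\rm kl}(\inn x\theta,\inn x{\theta_\alg})
\]
has Lipschitz constant at most $\sqrt{L/d}\,(1+R\sqrt L)$. Fix the seed and apply Theorem~\ref{thm:main}. Since $\ell$ is affine in its second argument, $w\,\E D_f(\theta_\alg)+(1-w)\,\E D_r(\theta_\alg)$ equals
\[
\E\,\E_{x\sim\nu_w}\Big[\ell\big(\inn x{\theta_\alg},q(x)\big)-\int{\rm Ent}\big(p(\inn x\theta)\big)\,\Pi(d\theta)\Big]+o(1),
\]
uniformly over algorithms and $w$. For each value of $\theta_\rf$, the inner expectation is minimized by $\theta_w$. \qed

\paragraph{Proposition~\ref{prop:floor}.}
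The last paragraph of Appendix~\ref{app:main}, with $(\theta_0,\theta_1)$ in place of $\theta_1$, extends Lemma~\ref{lem:retr} to $\varepsilon=0$. Use the notation of Appendix~\ref{app:retr}. The test functions $\|Q\,\cdot\|$ and $\|\cdot-\,\theta_\alg\|$, together with (F1), give
\[
\|Q\theta_2\|=\varsigma\sqrt d+o_P(\sqrt d),\qquad\|\theta_2-\theta_\alg\|=\|\hat\theta-\theta_\alg\|+o_P(\sqrt d).
\]
Let $\xi'\approx\xi$ be the projection of $\xi$ onto $\theta_\alg^\perp$. Then
\[
\|\hat\theta-\theta_\alg\|\ge\inn{\xi'}{\hat\theta}/\|\xi'\|=\tau_2\rho\sqrt d+o_P(\sqrt d).
\]
Finally, \eqref{eq:fp} and \eqref{eq:stein} give
\[
\rho^2=\delta\,\E(R_2-cR_1)^2\ge\delta\big(\E[\eta_0(R_2-cR_1)]\big)^2=\kappa_2^2\varsigma^2/\delta .
\]
Combining the three displays proves the claim. \qed

\subsection{Proofs of Corollary~\ref{cor:one} and Proposition~\ref{prop:npo}}\label{app:one}

\paragraph{Corollary~\ref{cor:one}.}
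In the sampler, the argument of $T_2$ has the law of $m_2\theta_0+Z_2$ given $m_1\theta_0+Z_1=z$. Under \eqref{eq:iso}, this pair has law $\cN(0,S\otimes I)$. Moreover $T_2(u)=u/(\lambda+\kappa_2)$ and $z=(\lambda+\kappa_1)\theta_\rf+\nabla F(\theta_\rf)$. This gives the formula for $\Pi$.

Theorem~\ref{thm:main} with $\varphi=\|\theta-\theta_\one\|$ gives $\E\|\theta_\rt-\theta_\one\|^2=\sigma^2d+o(d)$. Next take $\varphi=\inn u{\theta-\theta_\one}$, where $u$ is the unit vector along $\theta_\alg-\theta_\one$. Its $\Pi$-mean is zero, so Cauchy--Schwarz gives $\E\inn{\theta_\alg-\theta_\one}{\theta_\rt-\theta_\one}=o(d)$. Expanding the square finishes the proof. \qed

\paragraph{Proposition~\ref{prop:npo}.}
The margin of $\theta$ on a forget example $(x,y)$ is $(2y-1)\inn x\theta$. By orthonormality, margins evolve separately. After rescaling time, a margin that starts at $u$ follows
\[
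\partial_sf_s(u)=-\frac{2p(f_s(u))^\beta}{p(f_s(u))^\beta+p(u)^\beta}\;p(-f_s(u)),\qquad f_0(u)=u .
\]
The corresponding margin of $\theta_\one$ is $a(u-\gamma p(-u))$. Let
\[
\chi(s,u)=\min\big\{1,\big(f_s(u)-a(u-\gamma p(-u))\big)^2\big\}.
\]
Since $f_s(u)$ decreases to $-\infty$, the function $\chi$ extends continuously to $s=\infty$ with value $1$.

By Lemma~\ref{lem:ref}(i), the empirical law of the initial margins approaches the law of the variable $U$ defined by $U/\gamma-p(-U)\sim\cN(0,S_{11})$. This law has full support. The average of $\chi(s,\cdot)$ over the forget set thus approaches $\E\chi(s,U)$, uniformly in $s\in[0,\infty]$. The parameters $(a,\gamma,S_{11})$ lie in a compact set on which $\gamma,S_{11}>0$. By continuity and compactness, it suffices to show that $\E\chi(s,U)$ never vanishes.

Suppose that it does. Then $s<\infty$, and $f_s(u)=a(u-\gamma p(-u))$ for all $u$. As $u\to+\infty$, the differential equation gives $(u-f_s(u))/p(-u)\to s$. Hence $a=1$ and $s=\gamma>0$.

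If $\beta=0$, the speed strictly increases along the flow. So $u-f_\gamma(u)>\gamma p(-u)$, a contradiction. If $\beta>0$, let $u\to-\infty$. The displacement $u-f_s(u)$ converges to the solution of $v'=2/(1+e^{\beta v})$ with $v(0)=0$. This has $v(\gamma)<\gamma$, while $\gamma p(-u)\to\gamma$, again a contradiction.

The last claim follows from Corollary~\ref{cor:one}. Along any subsequence where $\E\|\theta_\alg\|^2/d\to\infty$, the error diverges and the claim is immediate. \qed

\subsection{Proof of Theorem~\ref{thm:net}}\label{app:net}

Fix the seed and put $m=d-2k$. For each $\theta$, let $U(\theta)$ be the value of $(I-P)W_\alg$ when $\theta_\rf=\theta$. Then
\[
\|W_\alg-W_\rt\|_F^2=\|PW_\alg-W_\rt\|_F^2+\|U(\theta_\rf)\|_F^2-2\inn{U(\theta_\rf)}{W_\rt}.
\]
Define $f(\theta)=s\big(\inn{U(\theta)}{W_\rt}-\|U(\theta)\|_F^2/4\big)$ with $s=(m-2)/(16R^2)$. We claim that
\begin{equation}\label{eq:claim}
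\E\Big[1\{\|W_\rt\|_{\rm op}\le R\}\sum_\theta e^{f(\theta)}\Big]\le e^{32k^2M^2/c_0^2}\,\E N,
\end{equation}
where sums over $\theta$ run over the regular stationary points. On $\mathcal E$, the point $\theta_\rf$ is one of these. Jensen's inequality then gives $\E_{\mathcal E}f(\theta_\rf)\le32k^2M^2/c_0^2+\log(\E N/\P(\mathcal E))$, and the theorem follows.

By \eqref{eq:inv}, it suffices to prove \eqref{eq:claim} when $\cL=\cL_0\circ O^{-1}$ and $W_\rt=OW_0$. Here $\cL_0$ and $W_0$ are fixed, $\|W_0\|_{\rm op}\le R$, and $O$ is Haar distributed on $SO(d)$. Put $J_O=\cL_0\circ O^{-1}+F$ and $D(O,\theta)=\det\nabla^2J_O(\theta)$. Let $\mathcal U$ be the open set of pairs $(O,\theta)$ for which $\theta$ is regular.

\paragraph{Step 1: an invariance identity.}
For $(O,\theta)\in\mathcal U$, let $O'$ be Haar distributed on the copy of $SO(m)$ that fixes $W$ and $\nabla_WF(\theta)$. Then $(O'O,\theta)\in\mathcal U$ and $\nabla J_{O'O}(\theta)=O'\nabla J_O(\theta)$. For measurable $\psi\ge0$ on $\mathcal U$, put $\bar\psi(O,\theta)=\E_{O'}\psi(O'O,\theta)$. We show that
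\begin{equation}\label{eq:kr}
\E\sum_\theta\frac{\psi(O,\theta)}{D(O,\theta)}=\E\sum_\theta\frac{\bar\psi(O,\theta)}{D(O,\theta)} .
\end{equation}
First let $\psi$ be continuous with compact support. The same is then true of $\bar\psi$, because the fixed subspace has constant dimension. Let $\chi_\epsilon$ be the uniform density on the centered ball of radius $\epsilon$. The quantity
\[
\E\int\psi(O,\theta)\,\chi_\epsilon(\nabla J_O(\theta))\,d\theta
\]
is unchanged when $\psi$ is replaced by $\bar\psi$, by invariance of Haar measure for each fixed $\theta$. As $\epsilon\to0$, the inner integral tends to $\sum_\theta\psi/D$ by the inverse function theorem. It is also bounded uniformly in $O$ and $\epsilon$, because each slice of the support is covered by boundedly many balls on which $J_O$ is $c_0$-strongly convex. Dominated convergence gives \eqref{eq:kr} for such $\psi$. Both sides define Radon measures on $\mathcal U$, so the identity extends to all measurable $\psi\ge0$.

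\paragraph{Step 2: concentration over rotations.}
The log-Sobolev inequality on $SO(m)$ \citep[Theorem 5.16]{meckes} implies that
\[
\E e^{g-\E g}\le e^{2l^2/(m-2)}
\]
whenever the gradient of $g$ is bounded by $l$ in the Frobenius metric. The function $O'\mapsto\inn{U(\theta)}{O'OW_0}$ has mean zero and $l=R\|U(\theta)\|_F$. Our choice of $s$ then gives $\E_{O'}e^{2f}\le1$.

Consider next $\log D(O'O,\theta)$. A skew-symmetric $m\times m$ matrix $\Xi$ acts on the parameters by a matrix $\tilde\Xi$ of nuclear norm at most $k\sqrt m\|\Xi\|_F$. The derivative of $\log D$ in this direction is
\[
{\rm tr}\big((\nabla^2J)^{-1}(\tilde\Xi\,\nabla^2\cL-\nabla^2\cL\,\tilde\Xi)\big),
\]
so we may take $l=2k\sqrt mM/c_0$. As $m\ge4$,
\[
(\E_{O'}D^2)^{1/2}\le\exp\Big(\E_{O'}\log D+\frac{4l^2}{m-2}\Big)\le e^{32k^2M^2/c_0^2}\,\bar D .
\]
Cauchy--Schwarz now gives $\overline{De^f}\le e^{32k^2M^2/c_0^2}\bar D$. Applying \eqref{eq:kr} first to $\psi=De^f$ and then to $\psi=D$ proves \eqref{eq:claim}. \qed

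\end{document}
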